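# The Exact Price of Differential Privacy for Every Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private bandit algorithms are usually designed and analysed one task at a time. We ask what it costs to make an arbitrary given algorithm private without changing its behaviour. The private version must publish a full log of arms and rewards whose law is, on every instance, within total variation $\delta$ of the original. We determine this cost under $\epsilon$-global Differential Privacy (DP), with its leading constant as $\delta\to0$, for finitely supported and for Gaussian rewards. An arm with reward law $\nu$ that the algorithm pulls $n$ times requires

$$N^\star(n;\nu)=\sup_{\lambda\neq\nu}\frac{\min\{n\,\mathrm{KL}(\nu,\lambda),\ \log(1/\delta)\}}{d_\epsilon(\nu,\lambda)}$$

real pulls, where $d_\epsilon$ is the private counterpart of the KL divergence. The lower bound holds separately for each algorithm, instance and arm. A single black-box wrapper attains it for all algorithms at once, up to a factor arbitrarily close to one. For Gaussian bandits and every $\epsilon$, the wrapper turns any asymptotically optimal regret minimiser into a private algorithm whose regret constant is arbitrarily close to optimal.

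**Keywords:** differential privacy, multi-armed bandits, black-box reduction, private sampling, Bernoulli factory

## 1. Introduction

In a stochastic bandit problem, an agent repeatedly chooses one of $K$ arms and observes a reward drawn from the unknown law of that arm. Its goal may be to minimise regret (Lai and Robbins, 1985), to identify the best arm (BAI; Garivier and Kaufmann, 2016), or to rank, threshold or estimate the arms. When each reward is the response of a person, the agent's choices leak information about the participants.

**Example 1 (Publishing an adaptive trial).** A regulator has approved an adaptive design, together with the tests and confidence intervals to be computed from its log. The sponsor must now protect the patients. A new private design would need a new analysis of every statistical guarantee. The sponsor would rather keep the approved design and publish a private log with the same distribution as the real one, so that all its guarantees still hold. How many more patients must be enrolled?

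Azize et al. (2026) ask how many additional samples a BAI strategy needs in order to be private. They prove a change-of-measure lemma for global DP, identify a low-privacy and a high-privacy regime, and privatise a Top Two algorithm. They also suggest that their estimators and stopping rules could be reused with other BAI algorithms. Azize et al. (2025) introduce the divergence $d_\epsilon$ and approach the optimal regret constant for Bernoulli arms. Jourdan and Azize (2025) come within a factor 8 for fixed-confidence BAI, and Chen et al. (2026) treat a fixed budget. Each of these works modifies a particular algorithm and analyses it again.

General reductions apply to restricted families. Neel and Roth (2018) and Azize and Basu (2022) handle algorithms driven by empirical means or optimistic indices. Agarwal and Singh (2017) and Asi et al. (2025) feed noisy losses to adversarial bandit algorithms that tolerate them. These reductions change the law of the observations, so they cannot transfer an arbitrary guarantee.

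Private sampling does preserve this law. Raskhodnikova et al. (2021) study the release of one sample, and Cheu and Nayak (2025) the release of many. For $n$ samples from a $d$-dimensional Gaussian under approximate DP, Zare Moayedi et al. (2026) obtain the order $\tilde O(n+d\sqrt n/\epsilon)$. These are worst-case rates for a number of samples fixed in advance. A bandit algorithm chooses that number adaptively, and its optimality depends on instance-dependent constants.

### 1.1 Contributions

We answer two questions.

*A. How many real samples are needed to reproduce a given bandit algorithm under $\epsilon$-global DP?*

*B. Can this number be attained without looking inside the algorithm?*

#### 1.1.1 Lower Bound

Any private emulation of any algorithm spends at least $(1-o(1))N^\star(n;\nu_a)$ real pulls on an arm that appears $n$ times in the log (Theorem 5). This holds with high probability, for $n$ ranging from any constant multiple of $\log(1/\delta)$ to $1/\delta$. It applies even to emulations tailored to the algorithm.

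#### 1.1.2 Algorithm Design

We place a private *sampler* between each arm and the algorithm. It converts real rewards into a synthetic stream with the same law. A first sampler inverts the privacy noise algebraically and has a finite-time guarantee (Proposition 7). A second sampler runs the first at low accuracy, monitors its output, and repairs the resulting bias through a rarely used exact-simulation step.

#### 1.1.3 Upper Bounds

The second sampler attains $N^\star(n;\nu)$ simultaneously for all $n$, without knowing $\nu$ (Theorem 8). Hence knowledge of the algorithm gives no first-order advantage. For Gaussian arms, the wrapper transfers asymptotically optimal regret to the private setting, and it makes Track-and-Stop optimal within a factor 4 (Corollary 9).

### 1.2 Outline

Section 2 formulates the problem. Section 3 presents the matching bounds, and Section 4 their consequences. The appendices contain the complete proofs.

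## 2. Differential Privacy and Emulation of Bandit Algorithms

### 2.1 Background: Differential Privacy

An instance is a vector $\boldsymbol\nu=(\nu_1,\dots,\nu_K)\in\mathcal F^K$ of reward laws. A strategy pulls arms sequentially, each time on a new user. It then halts and publishes a message.

**Definition 1 ($\epsilon$-global DP).** Fix an action sequence $a_1,\dots,a_T$ and a measurable set $E$ of messages. Consider the probability of playing this sequence, halting and publishing a message in $E$, as a function of the rewards $r_1,\dots,r_T$. A strategy is $\epsilon$-global DP if every such function changes by a factor at most $e^\epsilon$ when one reward changes.

This is the definition of Azize et al. (2026), with a general message in place of the recommended arm.

Our constructions are assembled from routines that read rewards and emit a discrete record, which includes the times at which they read. A routine is *$\epsilon$-private* if the probability of each finite record changes by a factor at most $e^\epsilon$ when one input changes. An example is the *noisy histogram*, which adds to each count an independent integer $\xi$ with $\mathbb P(\xi=j)\propto e^{-\epsilon|j|/2}$ (Ghosh et al., 2009).

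*Composition.* Suppose an algorithm accesses rewards only through such routines, and takes all its decisions from their records and from independent coins. If the budgets of the routines receiving any one reward sum to at most $\epsilon$, we call the algorithm $\epsilon$-private too. Such a strategy is $\epsilon$-global DP. Indeed, the coins and records determine the actions, the message and the routing of rewards. Given the coins, the probability of the records is a product with one factor per routine.

### 2.2 Background: Reward Classes and the Private Divergence

We consider two kinds of classes $\mathcal F$.

- **Finite support.** Let $\mathcal X$ have $k$ elements, let $\mathcal P$ be the set of laws with full support on $\mathcal X$, and put $p(\nu)=\min_x\nu(x)$. Then $\mathcal F$ is any connected subset of $\mathcal P$ with more than one point. This includes the class of all Bernoulli laws with mean in $(0,1)$.
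- **Gaussian.** $\mathcal F=\{\mathcal N(\mu,1):|\mu|\le R\}$ for a known $R>0$.

Define

$$d_\epsilon(\nu,\lambda)=\max_{0\le f\le\epsilon}\big\{\mathbb E_\nu f-\log\mathbb E_\lambda e^{f}\big\}.\tag{1}$$

The objective is concave and continuous on a closed, bounded, convex subset of $L^2(\nu+\lambda)$, so the maximum is attained. It is unchanged when a constant is added to $f$. By duality (Dupuis and Mao, 2022), (1) equals $\inf_\kappa\{\epsilon\,\mathrm{TV}(\nu,\kappa)+\mathrm{KL}(\kappa,\lambda)\}$, the divergence of Azize et al. (2025). We only use the form (1). Its maximiser is a clipped log-likelihood ratio, as in the private tests of Canonne et al. (2019).

We need three properties.

- **(P1)** $d_\epsilon\le\min\{\mathrm{KL},\epsilon\,\mathrm{TV}\}$, and $d_\epsilon=\mathrm{KL}$ when $\log(d\nu/d\lambda)$ has oscillation at most $\epsilon$.
- **(P2)** $d_{t\epsilon}\ge t\,d_\epsilon$ for $t\in[0,1]$. Moreover, $d_\epsilon$ is continuous in total variation and positive for $\lambda\ne\nu$.
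- **(P3)** $\mathrm{KL}(\nu,\lambda)/d_\epsilon(\nu,\lambda)\to1$ as $\lambda\to\nu$ in $\mathcal F$.

(P1) follows from the Donsker–Varadhan formula and Jensen's inequality. For (P2), use concavity, the boundedness of $f$, and $f=t\mathbf 1_A$ with $\nu(A)>\lambda(A)$ and $t$ small. (P3) follows from (P1) for finite supports, and is checked in Appendix D for Gaussians.

### 2.3 Problem Statement: Private Emulation

Let $\mathcal A$ be any bandit algorithm that halts almost surely. Its *log* is its sequence of arms and rewards, followed by its output. Throughout, $\delta\in(0,1/2)$ and $L=\log(1/\delta)$.

**Definition 2 (Emulation).** A strategy *$\delta$-emulates* $\mathcal A$ if, on every instance in $\mathcal F^K$, the law of its message is within total variation $\delta$ of the law of the log of $\mathcal A$. We write $N_a$ for the number of pulls of arm $a$ in the published log, and $M_a$ for the number of real pulls.

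Any guarantee that fails with probability $\alpha$ on the true log fails with probability at most $\alpha+\delta$ on the emulated one.

A *sampler* reads a stream of rewards and writes a stream $Y_1,Y_2,\dots$ online. Let $\tau_n$ be the number of rewards read before $Y_n$ is written, with $\tau_0=0$. The sampler is *$\delta$-faithful* on $\mathcal F$ if, for i.i.d. inputs from any $\lambda\in\mathcal F$, all $\tau_n$ are almost surely finite and the law of the whole output stream is within total variation $\delta$ of $\lambda^{\otimes\mathbb N}$. This is an online form of the joint accuracy criterion suggested by Cheu and Nayak (2025).

The *wrapper* keeps one sampler per arm. When $\mathcal A$ requests arm $a$, it runs sampler $a$ until its next write, pulling the real arm for each read, and hands the written value to $\mathcal A$. At the end it publishes the log of $\mathcal A$.

**Lemma 3.** With $\epsilon$-private, $(\delta/K)$-faithful samplers, the wrapper is $\epsilon$-global DP and $\delta$-emulates $\mathcal A$. Moreover, $M_a$ equals $\tau_{N_a}$ for sampler $a$.

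*Proof.* Each reward goes to one sampler, so privacy follows by composition. Draw an i.i.d. stack of rewards for each arm in advance. The $K$ synthetic streams are independent, and their joint law is within $\delta$ of that of the stacks. The emulated log is the same function of the streams, and of the coins of $\mathcal A$, as the true log is of the stacks. ∎

## 3. Globally Differentially Private Emulation

For $\nu\in\mathcal F$, define

$$\Gamma_\nu(t)=\sup_{\lambda\in\mathcal F\setminus\{\nu\}}\frac{\min\{t\,\mathrm{KL}(\nu,\lambda),1\}}{d_\epsilon(\nu,\lambda)},\qquad N^\star(n;\nu)=L\,\Gamma_\nu(n/L).\tag{2}$$

By (P1)–(P3), $t\le\Gamma_\nu(t)<\infty$. The function $\Gamma_\nu$ is nondecreasing and $\Gamma_\nu(t)/t$ is nonincreasing. Hence $\Gamma_\nu$ is uniformly continuous on bounded subsets of $(0,\infty)$. For finite supports, $\Gamma_\nu(t)=t$ for all large $t$.

### 3.1 Lower Bound on the Sample Complexity

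We first give a high-probability form of the private change-of-measure lemmas of Azize et al. (2026) and Jourdan and Azize (2025).

**Lemma 4.** Let $\boldsymbol\nu$ and $\boldsymbol\lambda$ differ only at arm $a$, and put $d=d_\epsilon(\nu_a,\lambda_a)$. For an $\epsilon$-global DP strategy, let $E$ be an event determined by the actions and the message, on which the strategy halts and $M_a\le m$. Then, for all $u>0$,

$$\mathbb P_{\boldsymbol\nu}(E)\le e^{md+u}\,\mathbb P_{\boldsymbol\lambda}(E)+\exp\Big(-\frac{u^2}{4e^\epsilon md+\epsilon u}\Big).$$

**Theorem 5 (Lower bound).** Fix $\epsilon>0$, $\gamma\in(0,1)$, an instance $\boldsymbol\nu$ and an arm $a$. There are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$, every $\epsilon$-global DP $\delta$-emulation of every algorithm satisfies

$$\mathbb P_{\boldsymbol\nu}\Big(\gamma L\le N_a\le1/\delta\ \text{ and }\ M_a\le(1-\gamma)N^\star(N_a;\nu_a)\Big)\le\delta^{c}.$$

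*Proof sketch.* A faithful log with $n$ rewards from arm $a$ rejects $\lambda$ at error level about $\delta+e^{-n\mathrm{KL}(\nu_a,\lambda)}$. By Lemma 4, each real pull contributes at most $d_\epsilon(\nu_a,\lambda)$ to this exponent. The complete proofs are in Appendix A.

The supremum in (2) is explicit in the two standard models. Let $D(x)=d_\epsilon(\mathcal N(x,1),\mathcal N(0,1))$, an even function of $x$.

**Proposition 6 (Closed forms).**

(i) For the class of all Bernoulli laws and $\nu=\mathrm{Ber}(\mu)$, let $\lambda_-<\mu<\lambda_+$ solve $n\,\mathrm{kl}(\mu,\lambda_\pm)=L$. Then $N^\star(n;\nu)=L/\min_\pm d_\epsilon(\nu,\mathrm{Ber}(\lambda_\pm))$.

(ii) On $(0,\infty)$, $D$ is nondecreasing and $D(x)/x^2$ is nonincreasing. For $\nu=\mathcal N(\mu,1)$, we have $N^\star(n;\nu)\le L/D(\sqrt{2L/n})$, with equality if $\sqrt{2L/n}\le R+|\mu|$.

*Two privacy regimes.* In these models, $N^\star$ is the number of private samples needed to exclude the endpoints of the non-private confidence interval. For Bernoulli arms, $N^\star=n$ exactly when the log-odds of both endpoints are within $\epsilon$ of those of $\mu$. Privacy is then free for every algorithm. In the opposite regime, let $\epsilon\to0$ and then $n/L\to\infty$. Since $d_\epsilon/\epsilon\to\mathrm{TV}$,

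$$N^\star\sim\frac1\epsilon\sqrt{\frac{nL}{2\mu(1-\mu)}}\quad\text{(Bernoulli)},\qquad N^\star\sim\frac{\sqrt{\pi nL}}{\epsilon}\quad\text{(Gaussian)}.$$

### 3.2 A Private Sampler with a Finite-Time Guarantee

For finite supports, put

$$\ell_n=\log\frac{2n}{p\epsilon\delta},\qquad \Omega_p(n)=\frac1\epsilon\Big(\sqrt{n\ell_n/p}+\ell_n/p\Big).$$

**Proposition 7.** There is a universal constant $C$ such that the following hold for $\epsilon\in(0,1]$.

(i) For each $p\in(0,1]$, there is an $\epsilon$-private sampler that is $\delta$-faithful on $\{\lambda:p(\lambda)\ge p\}$ and always satisfies $\tau_n\le n+C\,\Omega_p(n)$ for all $n$.

(ii) There is an $\epsilon$-private sampler that is $\delta$-faithful on all of $\mathcal P$. Under $\nu$, it satisfies $\tau_n\le n+W\,\Omega_{p(\nu)}(n)$ for all $n$, where $W\ge1$ is random and $\mathbb E[W^4\mathbf 1\{W>C\}]\le C\delta$.

The proof is in Appendix B. Consider a BAI algorithm with $N_a$ of order $L/\Delta_a^2$, where $\Delta_a$ is the gap of arm $a$. On Bernoulli arms with means bounded away from 0 and 1, its overhead as $\delta\to0$ has order $\sum_aL/(\epsilon\Delta_a)$. This is the TV characteristic time found by Azize et al. (2026), now obtained without analysing the algorithm.

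### 3.3 A Monitored Sampler Matches the Lower Bound

**Theorem 8 (Upper bound).** Fix a class $\mathcal F$ of either kind and $\epsilon,\gamma>0$. For each $\delta$ there is an $\epsilon$-private sampler, $\delta$-faithful on $\mathcal F$, such that for every $\nu\in\mathcal F$,

$$\lim_{\delta\to0}\ \mathbb E_\nu\Big[\sup_{n\ge1}\big(\tau_n-(1+\gamma)N^\star(n;\nu)-\gamma L\big)_+\Big]=0.$$

Replacing $\delta$ by $\delta/K$ multiplies $N^\star$ by at most $1+(\log K)/L$. After adjusting $\gamma$, Lemma 3 therefore gives one wrapper that $\delta$-emulates every algorithm with

$$M_a\le(1+\gamma)N^\star(N_a;\nu_a)+\gamma L+W_a,\qquad \mathbb E\,W_a\to0,\tag{3}$$

where $W_a\ge0$ does not depend on the algorithm. This matches Theorem 5.

*Algorithmic intuition.* A short pilot gives a guess $\theta$ of $\nu$. The sampler of Proposition 7, run at the much weaker fidelity $\delta^\sigma$ for a small $\sigma$, proposes outputs with almost no overhead. A monitor releases a proposed block only if both the block and a noisy histogram of the real data look typical of $\theta$.

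Suppose the true law is a distant $\lambda$. After $m$ reads, the monitor is still satisfied with probability at most about $e^{-md_\epsilon(\theta,\lambda)}$. When $m$ exceeds $N^\star(n;\theta)$, this is below at least one of two thresholds.

- If it is below $\delta$, the released outputs can be ignored.
- If it is below $e^{-n\mathrm{KL}(\theta,\lambda)}$, these outputs are released less often than a true sample from $\lambda$ would produce them.

In the second case the missing probability mass is nonnegative. We show that it is also a smooth function of $\lambda$. When the monitor objects, a Bernoulli factory samples from this missing mass and restores the correct law. The factory is slow, but it is almost never called when $\nu$ is close to $\theta$.

Appendix C gives the proof for finite supports. Appendix D extends it to Gaussian rewards.

## 4. Consequences for Regret Minimisation and Best-Arm Identification

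Reproducing a whole log is more demanding than solving the task for which the algorithm was built. For Gaussian regret minimisation, this extra demand costs nothing to first order.

**Corollary 9.** Consider Gaussian instances with means in $(-R,R)$, and fix $\epsilon,\gamma>0$. The wrapper can be tuned so that the following hold.

(i) Let $\mathcal A$ be asymptotically optimal for regret, meaning that $\mathbb E N_a/\log T\to2/\Delta_a^2$ for every instance and suboptimal arm as the horizon $T$ grows. With $\delta=1/T$, the wrapped algorithm has regret over $T$ real rounds satisfying

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le(1+\gamma)\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\Delta_a)}.$$

Every $\epsilon$-global DP algorithm with regret $T^{o(1)}$ on all instances has $\liminf\mathrm{Reg}_T/\log T\ge\sum_{a:\Delta_a>0}\Delta_a/D(\Delta_a)$.

(ii) Suppose the best arm $a^\star$ is unique, and let $H_\epsilon=\sum_{a\ne a^\star}1/D(\Delta_a)$. The $(\delta/2)$-emulation of Track-and-Stop at risk $\delta/2$ returns $a^\star$ with probability at least $1-\delta$. With probability tending to one, it uses at most $(4+\gamma)H_\epsilon L$ pulls. Every $\epsilon$-global DP strategy with this correctness guarantee uses at least $(1-o(1))H_\epsilon L$ pulls with probability tending to one.

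Part (i) applies, for example, to unmodified Thompson sampling (Korda et al., 2013). The proof is in Appendix E.

## 5. Conclusion and Perspectives

The cost of privately reproducing an adaptive experiment separates across arms. It depends on the experiment only through its pull counts, is given by (2), and is attained by one black-box wrapper.

Three limitations remain. The sharp constant is asymptotic in $\delta$, and we have not optimised the computation or the lower-order terms of the monitored sampler. A strategy built for one task may cost less than an emulation, since it need not publish a log. Finally, our reward classes are parametric. It would be interesting to find the corresponding formula for contextual problems and for the local model.

## Appendix A. Lower Bound on the Sample Complexity

### A.1 Proof of Lemma 4

As in the double change of environment of Azize et al. (2025), we pass through an intermediate law. Write $\nu=\nu_a$ and $\lambda=\lambda_a$, and let $f$ attain (1). Define $\kappa\propto e^{-f}\nu$ and $\rho=-\log\mathbb E_\nu e^{-f}-\log\mathbb E_\lambda e^f$. Then $\mathrm{KL}(\nu,\kappa)=d-\rho$. Let $\boldsymbol\kappa$ be the instance with $\kappa$ at arm $a$.

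If $g$ takes values in $[1,e^\epsilon]$, then $\log((1-t)e^f+tg)$ is feasible in (1) for $t\in[0,1]$. Differentiating at $t=0$ gives $\mathbb E_\nu[ge^{-f}]\le\mathbb E_\lambda g/\mathbb E_\lambda e^f$, that is,

$$\mathbb E_\kappa g\le e^\rho\,\mathbb E_\lambda g.$$

By scaling, this holds for every $g\ge0$ with $\sup g\le e^\epsilon\inf g$. Taking $g=1$ shows $\rho\ge0$.

Fix an action sequence. The probability of this sequence and of $E$ is such a function of each reward, and it remains so when other rewards are integrated out. Replace $\kappa$ by $\lambda$ at the at most $m$ pulls of arm $a$, one at a time. Summing over action sequences gives $\mathbb P_{\boldsymbol\kappa}(E)\le e^{m\rho}\mathbb P_{\boldsymbol\lambda}(E)$.

Let $S_i$ be the log-likelihood ratio of $\nu$ to $\kappa$ on the first $i$ rewards of arm $a$. The usual change of measure gives

$$\mathbb P_{\boldsymbol\nu}(E)\le e^{m(d-\rho)+u}\,\mathbb P_{\boldsymbol\kappa}(E)+\mathbb P_{\boldsymbol\nu}\Big(\max_{i\le m}S_i>m(d-\rho)+u\Big).$$

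The increments of $S_i$ equal $f$ plus a constant and have mean $d-\rho\ge0$. The function $t\mapsto\log\mathbb E_\nu e^{-t(f-\mathbb E_\nu f)}$ and its derivative vanish at 0, and it equals $d-\rho$ at 1. On $[0,1]$, its second derivative is the variance of $f$ under a law with density at least $e^{-\epsilon}$ relative to $\nu$. Hence $\mathrm{Var}_\nu f\le2e^\epsilon d$. Bernstein's maximal inequality concludes the proof. ∎

### A.2 Proof of Theorem 5

Write $\nu=\nu_a$. Choose $\eta>0$ with $(1-\gamma)(1+\eta)^3\le1-3\eta$. By (P3) and connectedness, there is $c_1\in(0,1]$ with two properties. First, $\mathrm{KL}(\nu,\lambda)\le c_1/\gamma$ implies $\mathrm{KL}\le(1+\eta)d_\epsilon$. Second, $\mathrm{KL}(\nu,\cdot)$ takes every value in $(0,c_1/\gamma]$ on $\mathcal F$.

Fix an integer $n\ge\gamma L$. There is $\lambda\in\mathcal F$ such that $I=\min\{n\mathrm{KL}(\nu,\lambda),L\}$ and $d=d_\epsilon(\nu,\lambda)$ satisfy

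$$I\ge c_1L,\qquad I/d\ge N^\star(n;\nu)/(1+\eta)^2.$$

To see this, take $\lambda$ within a factor $1+\eta$ of the supremum in (2). If $I<c_1L$, then $I/d\le(1+\eta)n$. In that case replace $\lambda$ by a law with $n\mathrm{KL}=c_1L$, for which $I/d\ge n$.

Let $S$ be the log-likelihood ratio of $\nu$ to $\lambda$ on $n$ samples. Then $\lambda^{\otimes n}(S>(1-\eta)I)\le e^{-(1-\eta)I}$. Also $\nu^{\otimes n}(S\le(1-\eta)I)\le e^{-c_2L}$, with $c_2>0$ independent of $n$ and $\lambda$. For Gaussians, this holds because $S\sim\mathcal N(n\mathrm{KL},2n\mathrm{KL})$. For finite supports, $|\log(\nu/\lambda)|\le C_\nu\max\{\sqrt{\mathrm{KL}},\mathrm{KL}\}$, so Hoeffding's inequality gives an exponent of order $n\min\{\mathrm{KL},1\}\ge\min\{c_1,\gamma\}L$.

Evaluate $S$ on the first $n$ rewards of arm $a$ in the published log. Put $m=(1-3\eta)I/d$ and

$$E=\{N_a\ge n,\ S>(1-\eta)I,\ M_a\le m\}.$$

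Emulation on the instance with $\lambda$ at arm $a$ gives $\mathbb P_{\boldsymbol\lambda}(E)\le\delta+e^{-(1-\eta)I}\le2e^{-(1-\eta)I}$. Lemma 4 with $u=\eta I$ shows that $\mathbb P_{\boldsymbol\nu}(E)$ is exponentially small in $L$. Emulation on $\boldsymbol\nu$ then gives, for some $c_3>0$ and large $L$,

$$\mathbb P_{\boldsymbol\nu}(N_a\ge n,\ M_a\le m)\le\mathbb P_{\boldsymbol\nu}(E)+\delta+e^{-c_2L}\le e^{-c_3L}.$$

If $n\le N_a\le(1+\eta)n$, then $(1-\gamma)N^\star(N_a;\nu)\le m$. The integers in $[\gamma L,1/\delta]$ are covered by $O(L)$ such intervals, and a union bound concludes the proof. ∎

## Appendix B. The Finite-Time Sampler

### B.1 Private Binomial Thinning

Laplace-type noise can be inverted by a second-order operator; see Calmon et al. (2025) for its use in debiasing private statistics. We apply this inversion to a probability kernel.

**Lemma 10.** Let $\epsilon\in(0,1]$ and $q\in(0,1)$. There is a kernel $T(\cdot\mid s)$ on $\mathbb N$ whose probabilities change by a factor at most $e^{\epsilon/2}$ when $s$ changes by one. For a universal $C_1$ and all $\ell\ge1$, it satisfies

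$$s(1-q)\ge C_1\ell\,\frac{q+\epsilon}{\epsilon^2}\quad\Longrightarrow\quad\mathrm{TV}\big(T(\cdot\mid s),\mathrm{Bin}(s,q)\big)\le\epsilon^{-2}e^{-\ell}.$$

*Proof.* Put $\alpha=e^{-\epsilon/2}$ and $\chi=\alpha/(1-\alpha)^2\le4/\epsilon^2$. Let $B_z$ be the mass function of $\mathrm{Bin}(\max\{z,0\},q)$. Define the signed measure of total mass one

$$\tilde B_z=B_z-\chi\,(B_{z+1}-2B_z+B_{z-1}).$$

The same difference operator maps the mass function of $\xi$ to the point mass at 0. Hence $\mathbb E\,\tilde B_{s+\xi}=B_s$.

The kernel $T$ draws $z=s+\xi$ and samples from the normalised positive part of $\tilde B_z$. The privacy claim follows from the law of $\xi$. The total variation error is at most the expected negative mass of $\tilde B_{s+\xi}$. The negative part of $\tilde B_z$ is bounded pointwise by $\chi(B_{z+1}+B_{z-1})$.

Suppose $z\ge s/2$, and put $v=z(1-q)$. Call $c\ge0$ good if $w=(z-c)/v$ is within $\epsilon/3$ of 1. For good $c$, we have $B_{z-1}(c)=wB_z(c)$ and $B_{z+1}(c)\le B_z(c)/w$. Therefore

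$$\tilde B_z(c)\ge B_z(c)\big(1-\chi(w-1)^2/w\big)\ge0.$$

Under $B_{z\pm1}$, the variable $z-c$ has mean within 1 of $v$ and variance at most $2vq$. Since $\epsilon v\ge C_1/2$, Bernstein's inequality bounds the probability that $c$ is not good by $2\exp(-c_0\epsilon^2v/(q+\epsilon))\le2e^{-c_0C_1\ell/2}$, for a universal $c_0$. Finally, $\mathbb P(s+\xi<s/2)\le e^{-\epsilon s/4}\le e^{-C_1\ell/4}$. Taking $C_1$ large concludes the proof. ∎

### B.2 Proof of Proposition 7(i)

Let $u_1=1$, $v_j=\min\{u_j,1/\epsilon\}$ and $u_{j+1}=u_j+v_j$. For a large universal $C_2$, set

$$h_j=C_2\ell_j/p,\qquad b_j=h_ju_jv_j,\qquad r_j=h_jv_j/\epsilon,\qquad q_j=\frac{b_j}{b_j+r_j}\le\epsilon v_j.$$

Block $j$ reads $U_j\sim\mathrm{Poi}(b_j+r_j)$ rewards and applies the kernel of Lemma 10, with $q=q_j$, to the count of each symbol. It writes the resulting $V_j$ symbols in uniformly random order. We cap $U_j$ at $2(b_j+r_j)$, and pad the output with arbitrary symbols so that $V_j\ge\max\{b_j/2,U_j-2r_j\}$.

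*Privacy.* Changing one input changes two counts of one block by one.

*Fidelity.* Consider the ideal block, with exact binomial thinning and no cap or padding. Its output counts are independent $\mathrm{Poi}(b_j\lambda(x))$ variables, so the concatenation of ideal blocks is i.i.d. from $\lambda$. Its number of discarded symbols is $\mathrm{Poi}(r_j)$.

Suppose $p(\lambda)\ge p$, so that $k\le1/p$. Each input count $s$ is at least $p(b_j+r_j)/2$, except with probability $e^{-C_2\ell_j/8}$. In that case

$$s(1-q_j)\ge pr_j/2\ge(C_2/4)\,\ell_j\,(q_j+\epsilon)/\epsilon^2.$$

By Lemma 10 and Poisson tail bounds, for large $C_2$ the real and ideal blocks can be coupled to agree except with probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$.

*Cost.* Suppose $Y_n$ is written in block $J$. Then $J\le n$ and

$$\tau_n\le n+2\sum_{j\le J}r_j+2b_J\le n+6h_Ju_J/\epsilon.$$

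This suffices if $J=1$. If $J\ge2$, then $u_{j+1}^2-u_j^2\le3u_jv_j$ gives $\sum_{j<J}u_jv_j\ge u_J^2/4$. The terms are nondecreasing, so the indices $j\ge(J-1)/2$ carry half of this sum. They also satisfy $h_j\ge h_J/3$. Thus $n\ge\frac12\sum_{j<J}b_j\ge h_Ju_J^2/48$, and $h_Ju_J\le\sqrt{48\,nh_n}$. ∎

### B.3 Proof of Proposition 7(ii)

For $i=1,2,\dots$, let $p_i=2^{-i}$ and release a noisy histogram of

$$n_i=\big\lceil C_3\log(2k/(p_i\delta))/(\epsilon p_i)\big\rceil$$

fresh rewards. Stop at the first $i$ for which all noisy counts are at least $2p_in_i$. Then run the sampler of part (i) with lower bound $\hat p=p_i$ and fidelity $\delta/2$.

Write $p=p(\nu)$. For a large universal $C_3$, Chernoff bounds give two estimates.

- If $p_i>p$, round $i$ stops with probability at most $\delta2^{-i-1}$. So $\hat p\le p$ except with probability $\delta/2$, which proves fidelity.
- If $p_i\le p/8$, round $i$ continues with probability at most $2ke^{-\epsilon pn_i/8}\le\delta e^{-p/p_i}$.

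Since $k\le1/p$, the total overhead, including these rounds, is at most $W\Omega_p(n)$ with $W=C'\max\{1,p/\hat p\}^2$ and $C'$ universal. Summing the second estimate over $i$ gives the moment bound. ∎

## Appendix C. The Monitored Sampler: Theorem 8 for Finite Supports

### C.1 A Factory for Regular Laws

Let $\bar{\mathcal P}$ be the closed simplex, with derivatives taken in its affine hull. A function $g\ge0$ is *$B$-regular* on a set if $\|\nabla g\|\le Bg$ and $\|\nabla^2g\|\le B^2g$ there. Sums of $B$-regular functions are $B$-regular. For $B\ge1$, quotients of positive ones, and compositions with a fixed smooth map on a compact set, are $O(B)$-regular.

The probability of an event determined by $m$ i.i.d. samples from $\lambda$ and by independent coins is a polynomial in $\lambda$ of degree at most $m$, with nonnegative coefficients. It is therefore $O(m)$-regular on each compact subset of $\mathcal P$.

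The next lemma is a multivariate, multiplicative variant of the Bernoulli factory of Nacu and Peres (2005) for twice differentiable functions. We use the reverse-martingale formulation of Łatuszyński et al. (2011).

**Lemma 11.** Let $g=(g_y)_y$ be finitely many positive, $B$-regular functions on $\bar{\mathcal P}$ that sum to one, with $B\ge1$. There is a procedure that reads $T$ i.i.d. samples from an unknown $\lambda$ and returns an index whose law is within total variation $\delta$ of $g(\lambda)$. The number $T$ is drawn independently of the samples, and $\mathbb ET=O(B^2\log(2/\delta))$, with a constant depending only on $k$.

*Proof.* Let $\hat\lambda_i$ be the empirical law of the first $2^iT_0$ samples. Given $\hat\lambda_i$, the difference $V=\hat\lambda_{i-1}-\hat\lambda_i$ is centred, and its law does not depend on $\lambda$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(\|V\|>x\mid\hat\lambda_i)\le2k\exp(-2^iT_0x^2/k)$. By regularity and Taylor's formula,

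$$g_y(\hat\lambda_{i-1})\le g_y(\hat\lambda_i)\Big(1+\tfrac12B^2\|V\|^2e^{B\|V\|}\Big)+\langle\nabla g_y(\hat\lambda_i),V\rangle.$$

Taking $T_0=\lceil C_kB^2\rceil$ with $C_k$ large, we get $\mathbb E[g_y(\hat\lambda_{i-1})\mid\hat\lambda_i]\le(1+2^{-i})g_y(\hat\lambda_i)$.

Put $a_i=(1-2^{-i})g(\hat\lambda_i)$. For $i\ge1$, the vector $q_i=2^i(a_i-\mathbb E[a_{i-1}\mid\hat\lambda_i])$ is then nonnegative, sums to one, and is computable from the samples. Draw $i\ge1$ with probability $2^{-i}$ and sample from $q_i$. The resulting law is

$$\sum_{i\ge1}(\mathbb Ea_i-\mathbb Ea_{i-1})=\lim_i\mathbb Ea_i=g(\lambda).$$

If $i>\lceil\log_2(1/\delta)\rceil$, return an arbitrary index without reading. This gives both claims. ∎

### C.2 The Sampler with a Given Centre

Fix $\eta\in(0,1/4)$ and a centre $\theta\in\mathcal F$. Constants $C_\theta$ may depend on $(\mathcal F,\epsilon,\eta,\theta)$, and constants $C_\nu$ on $(\epsilon,\eta,\nu)$. Neither depends on $L$, which is taken large. Write

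$$\mathsf K(\lambda)=\mathrm{KL}(\theta,\lambda),\qquad d(\lambda)=d_{(1-\eta)\epsilon}(\theta,\lambda).$$

*General sampler.* This is the sampler of Proposition 7(ii) with budget $\min\{\epsilon,1\}$ and fidelity $\delta^2$. For fixed $p$ and $t,L\ge1$, its overhead satisfies $\Omega_p(tL)=O(Lt^{3/4})$. Choose $\bar t\ge1$ such that $\Gamma_\theta(\bar t)=\bar t$ and $C\,\Omega_{p(\theta)/2}(n)\le\eta n$ for all $n\ge\bar tL$.

*Stages.* Choose $J$ so that $\beta=\bar t/J$ satisfies $\Gamma_\theta(t+\beta)\le\Gamma_\theta(t)+\eta$ on $(0,\bar t\,]$. For $1\le j\le J$, set

$$t_j=j\beta,\qquad s_j=\frac{1+\eta}{1-\eta}\,\Gamma_\theta(t_j),\qquad m_j=\lceil s_jL\rceil.$$

Put $m_0=0$ and $b=\lceil\beta L\rceil$. By (2) and (P2),

$$s_j\,d(\lambda)\ge(1+\eta)\min\{t_j\mathsf K(\lambda),1\}\qquad\text{for all }\lambda\in\mathcal F.\tag{4}$$

*Proposal.* This is the sampler of Proposition 7(i) with budget $\min\{\eta\epsilon,1\}$, lower bound $p(\theta)/2$ and fidelity $e^{-\sigma L}$. Since $s_j\ge t_j+\eta\beta$, we can fix $\sigma>0$ so small that it always writes $jb$ symbols within $m_j$ reads, for all $j\le J$. Let $P_j$ be the histogram of its $j$-th group of $b$ outputs.

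**Algorithm 1 (Monitored sampler with centre $\theta$).** The tolerance $\zeta>0$ is fixed in C.3.

1. With probability $\omega=e^{-\sqrt L}$, start in slow mode. Otherwise start in fast mode.
2. For $j=1,\dots,J$:
   - In fast mode, read up to position $m_j$ and compute $P_j$. Compute a noisy histogram $Z_j$ of the rewards in positions $(m_{j-1},m_j]$, with budget $(1-\eta)\epsilon$. Test whether $\|P_j-b\theta\|_1\le\zeta L$ and $\|Z_j-(m_j-m_{j-1})\theta\|_1\le\zeta L$. If both hold, set $c_j=P_j$. Otherwise switch permanently to slow mode, starting with this stage.
   - In slow mode, draw $c_j$ from the law (8) below, using fresh rewards as described in C.4.
   - Write a uniformly random sequence with histogram $c_j$.
3. Continue with a general sampler on fresh rewards.

A reward read in fast mode goes to the proposal and to one noisy histogram. Every other reward goes to one general sampler. Hence Algorithm 1 is $\epsilon$-private.

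### C.3 The Missing Mass Is Positive and Regular

For a sequence of histograms $c=(c_1,\dots,c_j)$, define three polynomials in $\lambda$.

- $\Pi_j(c;\lambda)$ is its probability under $j$ independent multinomial$(b,\lambda)$ draws. This is the target.
- $Q_j(c;\lambda)$ is the probability that $(P_1,\dots,P_j)=c$ when the proposal is run regardless of the tests.
- $F_j(c;\lambda)$ is the probability that, in addition, the tests of the first $j$ stages pass.

Each of $\Pi_j$, $F_j$ and $Q_j-F_j$ is $O(L)$-regular on compact subsets of $\mathcal P$. Define

$$A_j=\{\lambda\in\mathcal P:s_jd\ge(1+\eta)t_j\mathsf K\},\qquad A_j'=\{\lambda\in\mathcal P:s_jd\ge(1+\eta/2)t_j\mathsf K\}.$$

Both sets are compact, because $d\le\epsilon$ while $\mathsf K$ diverges at the boundary of the simplex. Both contain a neighbourhood of $\theta$, where $d=\mathsf K$. Hence $A_j$ lies in the interior of $A'_j$. Fix a smooth $\psi_j:\bar{\mathcal P}\to[0,1]$ equal to 1 on $A_j$ and to 0 outside $A_j'$. The missing mass is

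$$G_j(c;\lambda)=\Pi_j(c;\lambda)-(1-\omega)\,\psi_j(\lambda)\,F_j(c;\lambda).\tag{5}$$

**Lemma 12.** For $\zeta$ small enough and $L$ large enough, every $G_j(c;\cdot)$ is positive on $\mathcal P$. It is $O(L)$-regular on each compact subset of $\mathcal P$, uniformly in $c$. Moreover, $\sum_cF_j(c;\lambda)\le\delta^{1+\eta/2}$ for all $\lambda\in\mathcal F\setminus A_j$.

*Proof.* Fix a closed cube $U$ centred at $\theta$ and contained in the interior of every $A_j$. Take it small enough that $p(\lambda)\ge p(\theta)/2$ and $\bar t\,\mathsf K(\lambda)\le\sigma/4$ on $U$. Put

$$k_0=\inf_{\lambda\notin U}\mathsf K(\lambda)>0,\qquad \iota=\min\{\sigma/8,\ \eta/2,\ \eta\beta k_0/8\}.$$

*Two estimates.* Let $f$ attain $d(\lambda)$, shifted so that $|f|\le(1-\eta)\epsilon/2$. For the histogram $S$ of $m$ samples and its noisy version $Z$,

$$\mathbb P_\lambda(Z=z)\le\mathbb E_\lambda e^{-(1-\eta)\epsilon\|S-z\|_1/2}\le\mathbb E_\lambda e^{\langle f,S-z\rangle}\le e^{-m\,d(\lambda)+\epsilon\|z-m\theta\|_1/2}.$$

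The variables $Z_i$ are independent, and each test accepts $O(L^k)$ values. For small $\zeta$ and large $L$, we obtain

$$\sum_cF_j(c;\lambda)\le e^{-L(s_jd(\lambda)-\iota)}\qquad\text{for all }\lambda\in\mathcal P.\tag{6}$$

If $\lambda\in\mathcal F\setminus A_j$, then (4) forces $s_jd(\lambda)\ge1+\eta$. This proves the last claim.

If some $c_i$ fails its test, then $F_j=0$ and $G_j=\Pi_j$, so there is nothing more to prove. Otherwise, use the fact that a multinomial histogram $c_i$ has probability at least $(b+1)^{-k}e^{-b\,\mathrm{KL}(c_i/b,\lambda)}$. By uniform continuity, for small $\zeta$ and large $L$,

$$\Pi_j(c;\lambda)\ge e^{-L(t_j\mathsf K(\lambda)+\iota)}\qquad\text{for all }\lambda\in A_j'.\tag{7}$$

*Away from $\theta$.* Outside $A_j'$, we have $G_j=\Pi_j$. On $A_j'\setminus U$, (6) and (7) give $F_j/\Pi_j\le e^{-L\eta\beta k_0/4}\le1/2$. Thus $G_j\ge\Pi_j/2$. By the product rule, its first and second derivatives are $O(L)\Pi_j$ and $O(L^2)\Pi_j$.

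*Near $\theta$.* On $U$, we have $\psi_j=1$ and

$$G_j=\omega\Pi_j+(1-\omega)(Q_j-F_j)+(1-\omega)(\Pi_j-Q_j).$$

The first two terms are nonnegative and $O(L)$-regular. By (7), the first is at least $e^{-\sigma L/2}$. By the fidelity of the proposal, the polynomial $\Pi_j-Q_j$, of degree $O(L)$, is bounded by $e^{-\sigma L}$ on $U$.

Markov's inequality states that a polynomial $q$ of degree $m$ on an interval of length $l$ satisfies $\|q'\|_\infty\le2m^2\|q\|_\infty/l$. Applying it in each coordinate, the third term and its first two derivatives are $O(L^4e^{-\sigma L})$ on $U$. This is negligible compared with the first term, so $G_j$ is positive and $O(L)$-regular on $U$. ∎

### C.4 Slow Mode and Fidelity

Given the histograms $c_{<j}$ already written, slow mode should draw $c_j$ from

$$g_j(c_j\mid c_{<j};\lambda)=\frac{G_j(c_{<j},c_j;\lambda)}{\sum_{c'}G_j(c_{<j},c';\lambda)}.\tag{8}$$

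*Implementation.* On entering slow mode, start a general sampler on fresh rewards and call its output the *helper stream*. Fix $p_0>0$ such that all $\psi_j$ vanish when $p(\lambda)\le3p_0$. Use $O(L)$ helper symbols to estimate $p(\lambda)$ within $p_0$, with error probability $\delta^2$.

- If the estimate is below $2p_0$, then (8) is the multinomial law. Take the histogram of the next $b$ helper symbols.
- Otherwise $p(\lambda)\ge p_0$. Fix a smooth positive function $\phi$ with $\phi(x)=x$ for $x\ge p_0$, and let $\Psi(\lambda)$ be the normalisation of $(\phi(\lambda(x)))_x$. The map $\Psi$ sends $\bar{\mathcal P}$ into a compact subset of $\mathcal P$ and fixes the true $\lambda$. By Lemma 12, $g_j\circ\Psi$ is $O(L)$-regular on $\bar{\mathcal P}$. Apply Lemma 11 to it, with accuracy $\delta^2$, on the next helper symbols.

*Fidelity.* Fix $\lambda\in\mathcal F$, and first suppose that slow mode samples (8) exactly. Let $\Lambda_j$ be the law of the first $j$ written histograms, and put $\bar F_j=(1-\omega)F_j$. Splitting according to the mode in which $c_j$ is produced gives

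$$\Lambda_j(c)=\bar F_j(c)+\Big[\Lambda_{j-1}(c_{<j})-\sum_{c'}\bar F_j(c_{<j},c')\Big]g_j(c_j\mid c_{<j}).$$

By (5) and (8), the target satisfies

$$\Pi_j(c)=\psi_j\bar F_j(c)+\Big[\Pi_{j-1}(c_{<j})-\psi_j\sum_{c'}\bar F_j(c_{<j},c')\Big]g_j(c_j\mid c_{<j}).$$

Subtracting,

$$\|\Lambda_j-\Pi_j\|_1\le\|\Lambda_{j-1}-\Pi_{j-1}\|_1+2(1-\psi_j)\sum_cF_j(c).$$

By Lemma 12, the last term is at most $2\delta^{1+\eta/2}$. Hence $\mathrm{TV}(\Lambda_J,\Pi_J)\le J\delta^{1+\eta/2}$.

Uniformly ordering independent multinomial histograms gives an i.i.d. sequence. The helper stream, the estimate of $p(\lambda)$, the $J$ factories and Step 3 add at most $(J+3)\delta^2$ to the error. For large $L$, Algorithm 1 is therefore $\delta$-faithful on all of $\mathcal F$, whatever its centre.

### C.5 Cost

Let the input law be $\nu\in\mathcal F$, and let $H$ be the number of rewards read in slow mode. The number of helper symbols is bounded by a variable $T$ that can be drawn in advance, with $\mathbb ET\le C_\theta L^3$. Producing them costs at most $C_\nu W(T+L)$ reads, with $W$ independent of $T$. Thus

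$$\mathbb EH\le C_\nu C_\theta L^3\ \mathbb P(\text{slow mode is entered}).$$

For the sampler in Step 3, put $H'=\sup_{n\ge\bar tL}(W\Omega_{p(\nu)}(n)-\eta n)_+$. Then $H'\le C_\nu LW^4$. Moreover, $H'=0$ if $W\le C$ and $p(\nu)\ge p(\theta)/2$.

If $(j-1)b<n\le jb$ with $j\le J$, then $t_j\le n/L+\beta$, so

$$\tau_n\le m_j+H\le(1+3\eta)L\big(\Gamma_\theta(n/L)+\eta\big)+1+H.\tag{9}$$

If $n>Jb$, then $m_J-Jb\le3\eta n+1$, so

$$\tau_n\le(1+4\eta)n+1+H+H'.\tag{10}$$

In particular, for every $\nu\in\mathcal F$,

$$\mathbb E_\nu\sup_n\big(\tau_n-(1+4\eta)n\big)_+\le C_\nu C_\theta L^3.\tag{11}$$

Now choose a radius $r(\theta)\le\zeta/(4s_J)$ such that every $\nu\in\mathcal F$ with $\|\nu-\theta\|_1\le r(\theta)$ lies in $U$ and satisfies $\Gamma_\theta\le(1+\eta)\Gamma_\nu$. Such a radius exists. For $\lambda$ in a small fixed neighbourhood of $\theta$, the ratio defining $\Gamma_\theta(t)$ is at most $t\le\Gamma_\nu(t)$. Outside that neighbourhood, both $d_\epsilon(\nu,\lambda)/d_\epsilon(\theta,\lambda)$ and $\mathrm{KL}(\nu,\lambda)/\mathrm{KL}(\theta,\lambda)$ tend to 1 uniformly as $\nu\to\theta$. Indeed, the denominators are bounded below, $d_\epsilon$ changes by at most $\epsilon\,\mathrm{TV}(\nu,\theta)$, and the cross-entropy changes by a factor between $\min_x\nu(x)/\theta(x)$ and $\max_x\nu(x)/\theta(x)$.

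For such $\nu$, Hoeffding's inequality, the tails of $\xi$ and the fidelity of the proposal show that all tests pass except with probability exponentially small in $L$. Slow mode is then entered with probability at most $2e^{-\sqrt L}$, so $\mathbb E(H+H')\to0$. By (9), (10) and $n\le N^\star(n;\nu)$,

$$\mathbb E_\nu\sup_n\big(\tau_n-(1+5\eta)N^\star(n;\nu)-3\eta L\big)_+\to0.\tag{12}$$

### C.6 Choosing the Centre

Let $L_0(\theta)$ be large enough for C.2–C.5 to hold, and at least the constant $C_\theta$ in (11). The open balls with centres $\theta\in\mathcal F$ and radii $r(\theta)/2$ cover $\mathcal F$. Extract a countable subcover with centres $\theta_1,\theta_2,\dots$

The final sampler first computes a noisy histogram of $\lceil\sqrt L\rceil$ rewards and divides it by this number to get $\hat\nu$. It selects the first $i$ with $\|\hat\nu-\theta_i\|_1<r(\theta_i)/2$, and runs Algorithm 1 with centre $\theta_i$ on fresh rewards. If there is no such $i$, or if $L<L_0(\theta_i)$, it runs the general sampler. Every branch is $\epsilon$-private and $\delta$-faithful, hence so is the whole sampler.

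Fix $\nu$, and an index $i_0$ whose ball contains it. Except with probability $e^{-c\sqrt L}$ for some $c>0$, the estimate $\hat\nu$ lies in that ball and within $\min_{i\le i_0}r(\theta_i)/2$ of $\nu$. The selected index is then at most $i_0$, and (12) applies to its centre. On the remaining event, (11) bounds the conditional expected excess by $C_\nu L^4$, and the same bound holds for the general sampler. This contribution tends to zero. The pilot costs less than $\eta L$. Taking $\eta\le\gamma/5$ proves the theorem. ∎

## Appendix D. Theorem 8 for Gaussian Rewards

We quantise the rewards, run the sampler of Appendix C, and restore the position within each cell exactly. Fix $\eta\in(0,1)$.

*Quantisation.* Partition $\mathbb R$ into two half-lines outside $[-2^i,2^i)$ and dyadic intervals of length $2^{-i}$ inside it. Denote quantised laws by a bar. We claim that for large $i$,

$$d_\epsilon(\bar\nu,\bar\lambda)\ge(1-\eta)\,d_\epsilon(\nu,\lambda)\qquad\text{for all }\nu,\lambda\in\mathcal F.\tag{13}$$

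Choose a step function $v$ on one of these partitions with $\mathrm{Var}_\lambda(v(X)-X)\le\eta/2$ for all $\lambda\in\mathcal F$. Let $x$ be the mean of $\nu$ minus that of $\lambda$. For small $|x|$, the function $f=xv$ has oscillation at most $\epsilon$. Its value in (1) is, uniformly on $\mathcal F$,

$$x^2\mathrm{Cov}_\lambda(v,X)-\tfrac{x^2}2\mathrm{Var}_\lambda v+O(|x|^3)=\tfrac{x^2}2\big(1-\mathrm{Var}_\lambda(v-X)\big)+O(|x|^3).$$

Since $\mathrm{KL}=x^2/2$, this proves (13) for $|x|$ below some $x_0$. It also proves (P3). For $|x|\ge x_0$, the quantised divergences are continuous and increase to $d_\epsilon>0$. Dini's theorem completes the proof of (13).

Quantisation does not increase KL, so $\Gamma_{\bar\nu}\le\Gamma_\nu/(1-\eta)$. The quantised class is a connected subset of $\mathcal P$, and Appendix C applies to it.

*A private coin.* Apply randomised response with budget $\epsilon$ to the sign of a fresh reward. The bias of this bit is a real-analytic function of $\mu$ with nonzero derivative. Nacu and Peres (2005) prove that any real-analytic function from a closed subinterval of $(0,1)$ to $(0,1)$ can be simulated exactly from a coin, with exponential tails on the number of tosses. These tails are uniform on the interval, by a change of measure and compactness. We thus obtain an exact $\epsilon$-private coin with bias $(R+1-\mu)/(2R+2)$.

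*Restoring the position.* We use the Poisson rejection method of Beskos et al. (2006). For a cell with finite left endpoint $y_0$, propose $y$ from $\mathcal N(R+1,1)$ conditioned on the cell. Toss a $\mathrm{Poi}((2R+2)(y-y_0))$ number of coins, and accept if none shows heads. The acceptance probability is $e^{-(R+1-\mu)(y-y_0)}$. The accepted value therefore has law $\mathcal N(\mu,1)$ conditioned on the cell. The left half-line is treated symmetrically. This step uses fresh rewards and is exact, so it preserves privacy and fidelity.

*Cost.* The mean of $y-y_0$ under the proposal is at most $\max\{2^{-i},1/(2^i-R-1)\}$. For large $i$, the number of reads needed to restore one symbol therefore has conditional mean at most $\eta$. Its conditional moments of every order are bounded.

Let $S_n$ be the martingale obtained by centring the first $n$ of these costs. Burkholder's inequality gives $\mathbb ES_n^6=O(n^3)$, so

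$$\mathbb E\sup_n(S_n-\eta n-\eta L)_+\le\sum_n\frac{\mathbb ES_n^6}{\eta^5(n+L)^5}\to0.$$

Restoration thus adds $2\eta n+\eta L$ reads, up to a vanishing expected excess. Since $n\le N^\star(n;\nu)$, taking $\eta$ small proves the theorem. ∎

## Appendix E. Closed Forms and Consequences

### E.1 Proof of Proposition 6

In both cases, it suffices to show that $d_\epsilon$ and $\mathrm{KL}/d_\epsilon$ are nondecreasing as $\lambda$ moves away from $\nu$. On each side, the ratio in (2) is then largest where $n\mathrm{KL}=L$.

*(i)* Take $\lambda<\mu$; the other side is symmetric. While the log-odds gap is at most $\epsilon$, we have $d_\epsilon=\mathrm{kl}$. Beyond it, $d_\epsilon=\epsilon\mu-\log(1+\lambda(e^\epsilon-1))$. There, the ratio of the $\lambda$-derivatives of $\mathrm{kl}$ and $d_\epsilon$ is

$$\frac{\mu-\lambda}{1-\lambda}\cdot\frac{1+\lambda(e^\epsilon-1)}{\lambda(e^\epsilon-1)}.$$

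It equals 1 at the threshold and increases as $\lambda$ decreases. Hence $\mathrm{kl}/d_\epsilon$ increases too.

*(ii)* Let $\nu=\mathcal N(x,1)$ with $x>0$, let $\lambda=\mathcal N(0,1)$, and put $s=x^2$. Under $\nu$, the log-likelihood ratio $S$ has law $\mathcal N(s/2,s)$. Expectations below are under $\nu$.

Let $f$ be $S$ clipped to $[-a,b]$, where $a,b\ge0$ and $a+b=\epsilon$ are chosen so that $\mathbb E_\lambda e^f=1$. The gradient $\nu-e^f\lambda$ of the concave objective in (1) is nonnegative where $f=b$, nonpositive where $f=-a$, and zero elsewhere. So $f$ is optimal and $D(x)=\mathbb Ef$.

Keep $f$ fixed and vary the mean of $\nu$. This gives a smooth lower bound on $D$ that touches it at $x$, with slope $x\,\nu(-a<S<b)\ge0$. Since $D$ is continuous, it is nondecreasing. By the same one-sided derivative argument, $D(x)/x^2$ is nonincreasing provided that

$$\mathbb Ef\ge\tfrac s2\,\nu(-a<S<b).\tag{14}$$

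Put $y_1=-a-S$ and $y_2=S-b$. The normalisation of $f$ says that $\mathbb E(e^{y_1}-1)_+=\mathbb E(1-e^{-y_2})_+$. Call this common value $V$. The difference between the two sides of (14) is $V(\rho_1(a)-\rho_2(b))$, where

$$\rho_1(a)=\frac{\mathbb E[(y_1+s/2)\mathbf 1\{y_1>0\}]}{\mathbb E(e^{y_1}-1)_+},\qquad\rho_2(b)=\frac{\mathbb E[(y_2-s/2)\mathbf 1\{y_2>0\}]}{\mathbb E(1-e^{-y_2})_+}.$$

On $(0,\infty)$, the function $(y+s/2)/(e^y-1)$ decreases and $(y-s/2)/(1-e^{-y})$ increases. Gaussian shifts have monotone likelihood ratios, so $\rho_1$ is nondecreasing in $a$ and $\rho_2$ is nonincreasing in $b$. Finally, $\mathbb ES=s/2$ and $\mathbb Ee^{-S}=1$ give $\rho_1(0)=\rho_2(0)$. This proves (14). ∎

### E.2 Proof of Corollary 9

Put $\bar\Gamma(t)=1/D(\sqrt{2/t})$. By Proposition 6, $\Gamma_\nu\le\bar\Gamma$, the function $\bar\Gamma$ is nondecreasing, and $\bar\Gamma(t)/t$ is nonincreasing. In particular, $\bar\Gamma$ is subadditive. Since $D\le\epsilon$, the terms $\gamma L$ in (3) can be absorbed below by decreasing $\gamma$.

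*(i)* By reading ahead, we may assume $\tau_n\ge n$. This does not affect (3), since $N^\star(n;\nu)\ge n$. Then $T$ rounds of $\mathcal A$ take at least $T$ real rounds. Couple the emulated run with a true run, so that they agree except with probability $1/T$.

Fix a suboptimal arm, and let $t_a=2/\Delta_a^2$. With $N_a$ its count in the true run, its expected number of real pulls is at most

$$1+(1+\gamma)\frac{L}{D(\Delta_a)}\,\mathbb E\max\Big\{1,\frac{N_a}{t_aL}\Big\}+\gamma L+o(1).$$

Lai and Robbins (1985) show that an algorithm with regret $T^{o(1)}$ on all instances satisfies $\mathbb P(N_a\ge(1-h)t_aL)\to1$ for every $h>0$. Together with $\mathbb EN_a\sim t_aL$, this shows that the expectation above tends to 1. Summing over arms with weights $\Delta_a$ gives the upper bound.

For the lower bound, let $\boldsymbol\lambda$ move the mean of arm $a$ to $h$ above the best mean, for a small $h>0$. Put $m=(1-3h)L/D(\Delta_a+h)$ and $E=\{M_a\le m\}$. The regret assumption gives $\mathbb P_{\boldsymbol\lambda}(E)\le T^{-1+h}$ for large $T$. Lemma 4 with $u=hL$ yields $\mathbb P_{\boldsymbol\nu}(E)\to0$. Let $h\to0$.

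*(ii)* Correctness follows from Definition 2. Run Track-and-Stop with the threshold of Kaufmann and Koolen (2021). With probability tending to one, it satisfies $N_a\le(t_a+o(1))L$, where (Garivier and Kaufmann, 2016)

$$\frac1{t_{a^\star}}+\frac1{t_a}=\frac{\Delta_a^2}2\quad(a\ne a^\star),\qquad t_{a^\star}^2=\sum_{a\ne a^\star}t_a^2.$$

Hence $t_a\le4/\Delta_a^2$ for $a\ne a^\star$, and $t_{a^\star}\le\sum_{a\ne a^\star}t_a$. Therefore

$$\sum_a\bar\Gamma(t_a)\le2\sum_{a\ne a^\star}\bar\Gamma(4/\Delta_a^2)\le4H_\epsilon,$$

and (3) gives the upper bound. For the lower bound, use the same $\boldsymbol\lambda$, $m$ and $u$ as in (i), with $E=\{M_a\le m\text{ and the answer is }a^\star\}$. Then $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$, so $\mathbb P_{\boldsymbol\nu}(M_a\le m)\to0$ for each $a\ne a^\star$. ∎
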